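\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\zb}{\bar z}
\newcommand{\T}{^{\intercal}}

\begin{document}

\title{Sharp Smoothness Exponents for Deep Linear and Nonlinear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many convergence analyses assume that the Hessian of the objective is bounded by a power $\rho$ of the gradient norm. Patel and Varner showed that no $\rho$ works for certain deep linear classifiers. We show that, for every feed forward binary classifier with a hidden layer and a non-constant smooth activation, and for every data set, no locally bounded function of the loss and the gradient norm bounds the Hessian. We then show that any positive amount of weight decay restores the power bound, with $\rho=2N-2$ at depth $N$, for all activations definable in an o-minimal structure. This exponent is optimal for every non-separable data set and, for linear networks, for every data set containing both labels. For the sine activation, the optimal exponent can be $2^{N-1}$.
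\end{abstract}

\section{Introduction}\label{sec-intro}

The gradient of a neural network's training objective is rarely globally Lipschitz continuous. A popular response is to let the Lipschitz constant grow with the gradient \cite{zhang,chen,li}. Patel and Varner formulate this as follows \cite[Definition 4]{pv}.

\begin{definition}[$\rho$-Order Lipschitz Continuous]\label{def-rho}
Let $\rho\ge0$ and let $f:\R^D\to\R$ be continuously differentiable. We call $\nabla f$ $\rho$-order Lipschitz continuous if, for some $C_0,C_1\ge 0$, each $x$ is the center of an open ball on which $\nabla f$ has Lipschitz constant at most $C_0+C_1\norm{\nabla f(x)}^\rho$.
\end{definition}

Their main result is that this condition fails, for every $\rho$, when a linear network of depth $N\ge4$ is trained with cross entropy on a particular two-point data set \cite[Proposition 9]{pv}. Related negative results are collected in Table \ref{table-prior}. Each of them concerns either small exponents or a particular example.

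\begin{table}[ht]
\centering
\caption{Earlier results on the failure of smoothness conditions for neural networks.}
\label{table-prior}
\footnotesize
\begin{tabular}{lll}\toprule
\textbf{Problem} & \textbf{What is excluded} & \textbf{Reference}\\ \midrule
Linear, $N\ge4$, two data points & every $\rho$ & \cite[Proposition 9]{pv}\\
Feed forward, depth at least two & $\rho=1$ & \cite{cooper}\\
Linear, $N=2$, one data point & $\rho<2$ & \cite[\S2]{tyurin}\\
$\tanh$, $N=2$, one data point & any function of $\norm{\nabla f}$ & \cite[Proposition 5.2]{flynn}\\
$N=2$, squared loss, weight decay & $\rho=1$ & \cite[Proposition F.1]{ail}\\ \bottomrule
\end{tabular}
\end{table}

Positive results have therefore been sought in terms of other quantities. Wang \cite{wang} and Mu and Klabjan \cite{mk} bound the local Lipschitz constant by polynomials in the norm of the parameters. Alimisis, Islamov and Lucchi \cite{ail} bound it by the objective value for several models, including balanced linear networks and regularized two-layer networks. We know of no earlier result that verifies Definition \ref{def-rho} for networks of arbitrary depth with all layers trained.

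We aim to decide when Definition \ref{def-rho} holds for a feed forward classifier, and with which exponent. To do so, we place it among weaker conditions (\S\ref{sec-conditions}); give criteria for it to hold or fail for a penalized objective (\S\ref{sec-growth}); and apply these criteria to networks of any depth $N\ge2$ (\S\ref{sec-networks}). We obtain the following.

\begin{enumerate}
\item Without a penalty, for every non-constant $C^2$ activation, all widths and all data, there are points along which the loss converges, the gradient tends to zero, and the Hessian diverges (Theorem \ref{thm-unpenalized}). This contains \cite[Proposition 9]{pv}, and it excludes every bound by a locally bounded function of the loss and the gradient norm.
\item With weight decay, Definition \ref{def-rho} holds with $\rho=2N-2$ for the identity, $\tanh$, sigmoid, softplus, GELU, SiLU and similar activations, and this exponent is optimal in wide generality (Theorem \ref{thm-penalized}). For bounded activations and affinely independent inputs, the optimal exponent drops to $2N-3$ when $N\ge 3$ and the last hidden layer has at least two neurons (Theorem \ref{thm-exception}).
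\item For these activations and a penalty of degree $q\ge2$, the exponent $\rho=1$ is available exactly when $q\ge 2N-1$ (Corollary \ref{cor-degree}).
\item For the sine activation with weight decay, the optimal exponent can be as large as $2^{N-1}$ (Proposition \ref{prop-sine}).
\end{enumerate}

The difficulty in the second item is that the gradient of the loss can be much larger than the gradient of the penalty, so the two might cancel at distant points of high curvature. The sine network shows that this does occur. We rule it out for the other activations using o-minimality.

\section{Smoothness Conditions and Their Ordering}\label{sec-conditions}

We use Euclidean norms for vectors and blocks of parameters, and operator norms for Hessians. We write $A\lesssim B$ or $A=O(B)$ for a bound whose constant may depend on the fixed problem, but not on the point $x$ or on the large parameter $t$ used below. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

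For $f\in C^2$, Definition \ref{def-rho} is equivalent to the existence of $C_0,C_1\ge0$ with
\begin{equation}\label{eqn-hessian}
\norm{\nabla^2f(x)}\le C_0+C_1\norm{\nabla f(x)}^\rho\qquad\forall x\in\R^D
\end{equation}
\cite[Lemma 3]{pv}, and we work only with this form.\footnote{It is also equivalent to $\rho$-integrated Lipschitz continuity \cite[Proposition 1]{pv}, so all of our results apply to that condition too.} The case $\rho=1$ is $(L_0,L_1)$-smoothness \cite{zhang}. Allowing any continuous non-decreasing function of $\norm{\nabla f(x)}$ on the right gives $\ell$-smoothness \cite{li}. The next condition is weaker still.

\begin{definition}[Controlled Hessian]\label{def-controlled}
A function $f\in C^2(\R^D)$ has a controlled Hessian if there is a function $\Psi:\R\times[0,\infty)\to[0,\infty)$, bounded on bounded sets, such that $\norm{\nabla^2f(x)}\le\Psi(f(x),\norm{\nabla f(x)})$ for all $x$.
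\end{definition}

For $C^2$ functions and $\rho\le\rho'$, the definitions give
\begin{equation}\label{eqn-ordering}
\text{Globally}\subset\rho\text{-order}\subset\rho'\text{-order}\subset\ell\text{-smooth}\subset\text{Controlled}\subset\text{Locally},
\end{equation}
where the two ends refer to Lipschitz continuity of the gradient. Definition \ref{def-controlled} also covers the condition $\norm{\nabla^2f}\le H_0+H_1(f-\inf f)$ of \cite{ail}. Finally, it covers level-set Lipschitz continuity \cite[Definition 2]{pv}: if $\nabla f$ is $C_s$-Lipschitz on $\{f\le s\}$ for each $s$, then $\norm{\nabla^2f}\le C_s$ on the open set $\{f<s\}$, and we may take $\Psi(a,b)=C_{\lfloor a\rfloor+1}$.

\section{Continuity Conditions and Growth at Infinity}\label{sec-growth}

We now consider penalized objectives
\begin{equation}\label{eqn-penalized}
f(x)=L(x)+\frac{\lambda}{q}\norm{x}^q,\qquad \lambda>0,\quad q\ge2,
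\end{equation}
where $L\in C^2(\R^D)$ is non-negative. Weight decay is the case $q=2$. The gradient of the penalty has norm $\lambda\norm{x}^{q-1}$, and the eigenvalues of its Hessian lie between $\lambda\norm{x}^{q-2}$ and $\lambda(q-1)\norm{x}^{q-2}$.

\begin{definition}[Tame]
Fix an o-minimal expansion of the real field in which $\exp$ is definable. A set or a function is tame if it is definable in this structure.
\end{definition}

By theorems of Wilkie \cite{wilkie96,wilkie99}, the structure can be chosen so that polynomials, $\exp$, $\log$, $\arctan$ and $\operatorname{erf}$ are all tame. We need three standard facts \cite[Chapters 1, 3, 6 and 7]{vdd}.
\begin{enumerate}
\item[(T1)] Tameness is preserved by first-order definitions, and hence by arithmetic, composition, differentiation and taking images. A tame subset of $\R$ is a finite union of points and intervals.
\item[(T2)] A tame surjection has a tame right inverse.
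\item[(T3)] A tame function $(r_0,\infty)\to\R$ is eventually $C^1$ and monotone. In particular, it has a limit in $[-\infty,\infty]$.
\end{enumerate}

The next lemma turns growth of a function into growth of its gradient. Arguing along a tame curve is the usual route to gradient inequalities, both at finite points \cite{kurdyka} and at infinity \cite{dg}, and we claim no novelty for the technique.

\begin{lemma}\label{lem-growth}
If $L$ is tame, then $\liminf_{\norm{x}\to\infty}\norm{\nabla f(x)}/\norm{x}^{q-1}\ge\lambda$. Consequently, $(1+\norm{x})^{q-1}\lesssim1+\norm{\nabla f(x)}$ on $\R^D$.
\end{lemma}
\begin{proof}
Otherwise, for some $\lambda'\in(0,\lambda)$, the tame set $A=\{x:\norm{\nabla f(x)}\le\lambda'\norm{x}^{q-1}\}$ is unbounded. By (T1), $\{\norm{x}:x\in A\}$ contains an interval $(r_0,\infty)$. By (T2), there is a tame curve $\gamma:(r_0,\infty)\to A$ with $\norm{\gamma(r)}=r$. By (T3), $\gamma$ is $C^1$ on some $[r_1,\infty)$, and each coordinate of $\gamma'(r)$ has a limit in $[-\infty,\infty]$. By l'H\^opital's rule, the coordinates of the unit vector $\gamma(r)/r$ have the same limits. Hence $\norm{\gamma'(r)}\to1$. Since $L\ge0$,
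\[
\frac{\lambda}{q}r^q\le f(\gamma(r))\le f(\gamma(r_1))+\lambda'\int_{r_1}^r s^{q-1}\norm{\gamma'(s)}\,ds=\Big(\frac{\lambda'}{q}+o(1)\Big)r^q,
\]
which is false for large $r$.
\end{proof}

This yields a sufficient condition for Definition \ref{def-rho} that is not tied to any architecture.

\begin{proposition}\label{prop-sufficient}
Suppose $L$ is tame and $\norm{\nabla^2L(x)}\lesssim(1+\norm{x})^\kappa$ for some $\kappa\ge0$. Then $\nabla f$ is $\rho$-order Lipschitz continuous for every $\rho\ge\max\{\kappa,q-2\}/(q-1)$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem-growth}, $\norm{\nabla^2f(x)}\lesssim(1+\norm{x})^{\max\{\kappa,q-2\}}\lesssim(1+\norm{\nabla f(x)})^{\rho}$, which gives (\ref{eqn-hessian}).
\end{proof}

We will show that exponents are optimal using the following variant of \cite[Lemma 5]{pv}. From now on, $h(x)$ denotes the largest eigenvalue of $\nabla^2L(x)$.

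\begin{lemma}\label{lem-test}
Let $\kappa>0$. Suppose that for all large $t$ there are points $x_t$ with
\begin{enumerate}
\item $\norm{x_t}\asymp t$;
\item $\norm{\nabla L(x_t)}\lesssim t^{q-1}$; and
\item $h(x_t)\gtrsim t^\kappa$.
\end{enumerate}
Then $\nabla f$ is not $\rho$-order Lipschitz continuous for any $\rho<\max\{\kappa,q-2\}/(q-1)$.
\end{lemma}
\begin{proof}
We have $\norm{\nabla^2f(x_t)}\ge h(x_t)+\lambda\norm{x_t}^{q-2}\gtrsim t^{\max\{\kappa,q-2\}}$, whereas $\norm{\nabla f(x_t)}^\rho\lesssim t^{(q-1)\rho}$. So (\ref{eqn-hessian}) fails for large $t$.
\end{proof}

\section{Applicability to Deep Neural Networks}\label{sec-networks}

Fix a depth $N\ge2$, positive integer widths $d_0=d,d_1,\ldots,d_{N-1},d_N=1$, and a non-constant activation $\sigma\in C^2(\R)$, applied entrywise. Layer $k$ has weights $W_k\in\R^{d_k\times d_{k-1}}$ and biases $b_k\in\R^{d_k}$. Put $\theta_k=[W_k\ \ b_k]$ and $x=(\theta_1,\ldots,\theta_N)$. For an input $z\in\R^d$, write $\zb=(z,1)$ and define
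\[
u_1=\theta_1\zb,\qquad u_{k+1}=W_{k+1}\sigma(u_k)+b_{k+1},\qquad \eta=u_N.
\]
Entries are written $W_k(j,l)$, $b_k(j)$ and $u_k(j)$.

The data are $m\ge1$ distinct pairs $(z_i,y_i)\in\R^d\times\{-1,1\}$, occurring with probabilities $p_i>0$. They are \emph{separable} if some $v\in\R^{d+1}$ has $y_iv\T\zb_i>0$ for all $i$. With $\eta_i$ the output at $z_i$, the binary cross entropy of a sigmoid output neuron is
\begin{equation}\label{eqn-loss}
L(x)=\sum_{i=1}^m p_i\,\psi(y_i\eta_i),\qquad\psi(a)=\log(1+e^{-a}).
\end{equation}
Let $\Lambda=\inf_v\sum_ip_i\psi(y_iv\T\zb_i)\le\log2$ be the optimal loss of logistic regression. We will use the elementary relations
\begin{equation}\label{eqn-psi}
-\psi'=1-e^{-\psi},\qquad\psi''=|\psi'|e^{-\psi},\qquad\psi(a)\le e^{-a},\qquad|a\psi'(a)|\le1+\psi(a).
\end{equation}

\subsection{A Single Path Through the Network}\label{sec-path}

Most of our lower bounds send a small signal along one neuron per layer, amplifying it by a factor $t$ at each step. Unequal scaling of layers is the source of curvature in \cite{dinh,pv}, and using a smooth neuron near one point to imitate a linear one is a familiar device in approximation theory \cite{pinkus}. The work lies in keeping the gradient small in every layer at once.

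Fix $c$ with $\sigma'(c)\ne0$, and let $\varphi(s)=(\sigma(c+s)-\sigma(c))/\sigma'(c)$. For $2\le n\le N$ and $a\in\R$, define
\[
s_1=t^{1-n}a,\qquad s_{k+1}=t\varphi(s_k),\qquad\Phi(a)=s_n,\qquad\Pi_k(a)=\prod_{j<k}\varphi'(s_j).
\]
Thus $ds_k/da=t^{k-n}\Pi_k(a)$. Suppose $|a|\le t^{2/3}$ and $t$ is large. Near zero, $|\varphi(s)|\le2|s|$ and $\varphi'(s)=1+O(|s|)$. Induction therefore gives
\begin{equation}\label{eqn-path}
|s_k|\le2^{k-1}t^{k-n}|a|,\qquad\Pi_k(a)=1+O(t^{k-1-n}|a|)\qquad(1\le k\le n).
\end{equation}
Since $\Phi(0)=0$, $\Phi'=\Pi_n$, and $ds_j/da=O(t^{-1})$ for $j<n$, we obtain
\begin{equation}\label{eqn-Phi}
\Phi(a)=a\,(1+O(t^{-1/3})),\qquad\Phi'(a)=1+O(t^{-1/3}),\qquad\Phi''(a)=O(t^{-1}).
\end{equation}

To realize $\Phi$ in the network, take $v\in\R^{d+1}$ and numbers $\alpha_j,\beta_j$ for $j\le d_n$. Let the first row of $\theta_1$ be $t^{1-n}v\T+(0,\ldots,0,c)$, and set
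\begin{align*}
W_k(1,1)&=t/\sigma'(c),& b_k(1)&=c-t\sigma(c)/\sigma'(c)&&(2\le k<n),\\
W_n(j,1)&=\alpha_jt/\sigma'(c),& b_n(j)&=\beta_j-\alpha_jt\sigma(c)/\sigma'(c)&&(j\le d_n).
\end{align*}
All other entries of $\theta_1,\ldots,\theta_n$ are zero. With $a=v\T\zb$, we then have $u_k=(c+s_k,0,\ldots,0)$ for $k<n$, and $u_n(j)=\alpha_j\Phi(a)+\beta_j$. We complete the network in one of two ways, each giving an output $\eta=\Theta(a)$.
\begin{enumerate}
\item[(I)] Take $n=N$, $\alpha_1=1$ and $\beta_1=0$. Then $\Theta=\Phi$.
\item[(II)] For $N\ge3$, take $n=N-1$, $W_N(1,j)=t\gamma_j$ and $b_N=t\gamma_0$. Then $\Theta=t\,\Gamma\circ\Phi$, where $\Gamma(\xi)=\gamma_0+\sum_{j\ge1}\gamma_j\sigma(\alpha_j\xi+\beta_j)$.
\end{enumerate}
In both cases, put $a_i=v\T\zb_i$ and $e_i=p_iy_i\psi'(y_i\eta_i)\Theta'(a_i)$.

\begin{lemma}\label{lem-path}
Consider a point of type (I) or (II) with $t$ large and $|a_i|\le t^{2/3}$ for all $i$. For $k<n$, and also for $k=N$ in type (I),
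\begin{equation}\label{eqn-path-gradient}
\norm{\nabla_{\theta_k}L}\lesssim t^{n-1}\Big\Vert\sum_ie_i\zb_i\Big\Vert+t^{-1}\sum_i|e_ia_i|.
\end{equation}
The diagonal block of $\nabla^2L$ belonging to the first row of $\theta_1$ is
\begin{equation}\label{eqn-block}
B=t^{2n-2}\sum_ip_i\big[\psi''(y_i\eta_i)\Theta'(a_i)^2+y_i\psi'(y_i\eta_i)\Theta''(a_i)\big]\zb_i\zb_i\T.
\end{equation}
\end{lemma}
\begin{proof}
In the layers concerned, every neuron but the first has zero outgoing weights. So only the first row of $\nabla_{\theta_k}L$ can be nonzero. The output depends on $a$ only through $u_k(1)$, and $du_k(1)/da=t^{k-n}\Pi_k(a)\neq0$. Hence the derivative of the $i$th summand of $L$ with respect to $u_k(1)$ is $t^{n-k}e_i/\Pi_k(a_i)$.

For $k=1$, the first row of the gradient is thus $t^{n-1}\sum_ie_i\zb_i\T$. For $k\ge2$, let $g=(\sigma(c),\sigma(0),\ldots,\sigma(0),1)$. By (\ref{eqn-path}), the first row is
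\[
t^{n-k}\sum_ie_i\frac{(\sigma(u_{k-1}),1)|_{z=z_i}}{\Pi_k(a_i)}
=t^{n-k}\sum_ie_i\big(g+O(t^{k-1-n}|a_i|)\big).
\]
As $\sum_ie_i$ is the last coordinate of $\sum_ie_i\zb_i$, this proves (\ref{eqn-path-gradient}). Finally, $v$ enters only the first row of $\theta_1$, with the factor $t^{1-n}$. Differentiating $\sum_ip_i\psi(y_i\Theta(v\T\zb_i))$ twice in $v$ gives (\ref{eqn-block}).
\end{proof}

Note that $h(x)$ is at least the largest eigenvalue of $B$, and hence at least $\operatorname{tr}B/(d+1)$.

\subsection{Networks Without a Penalty}

We now choose $v$. For non-separable data, we use the decomposition into a separable part and a remainder that appears in the analysis of logistic regression by Ji and Telgarsky \cite{jt}.

\begin{lemma}\label{lem-points}
For all large $t$, there are points $x_t$ with $\norm{x_t}\asymp t$ and the following properties.
\begin{enumerate}
\item If the data are not separable, then
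\[
L(x_t)\to\Lambda,\qquad\norm{\nabla L(x_t)}\lesssim t^{-1},\qquad h(x_t)\gtrsim t^{2N-2}.
\]
\item If the data are separable, then, for any $\tau\ge0$ fixed in advance,
\[
L(x_t)=t^{-\tau}\log2,\qquad\norm{\nabla L(x_t)}\lesssim t^{N-1-\tau}+t^{-1},\qquad h(x_t)\gtrsim t^{2N-2-\tau}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any points of type (I) with $\norm{v}=O(\sqrt t)$ and $L\le1$. Their norms are of order $t$, and Lemma \ref{lem-path} applies. Since $\psi(y_i\eta_i)\le1/p_i$, (\ref{eqn-psi}) gives $\psi\asymp|\psi'|\asymp\psi''$ at $y_i\eta_i$. By (\ref{eqn-Phi}), the $i$th bracket in (\ref{eqn-block}) is then at least a constant times $\psi(y_i\eta_i)$. Also, $\sum_i|e_ia_i|\lesssim\sum_ip_i|\eta_i\psi'(y_i\eta_i)|\le2$. Therefore
\begin{equation}\label{eqn-type-one}
|e_i|\lesssim\psi(y_i\eta_i),\qquad
\norm{\nabla L}\lesssim t^{N-1}\Big\Vert\sum_ie_i\zb_i\Big\Vert+t^{-1},\qquad
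h\gtrsim t^{2N-2}L.
\end{equation}

\emph{Separable data.} Choose $\bar v$ with $y_i\bar v\T\zb_i\ge1$ for all $i$. The loss equals $\log2$ at $v=0$, and it is at most $e^{-\sqrt t/2}$ at $v=\sqrt t\,\bar v$. So it equals $t^{-\tau}\log2$ somewhere on the segment between them. There, (\ref{eqn-type-one}) gives the claim.

\emph{Non-separable data.} Let $K=\{v:y_iv\T\zb_i\ge0\ \forall i\}$ and $I=\{i:v\T\zb_i=0\ \forall v\in K\}$. By adding suitable elements of the convex cone $K$, we find $\bar v\in K$ with $y_i\bar v\T\zb_i\ge1$ for all $i\notin I$. Since the data are not separable, $I\ne\emptyset$. Define
\[
V=\operatorname{span}\{\zb_i:i\in I\},\qquad M(w)=\sum_{i\in I}p_i\psi(y_iw\T\zb_i).
\]
If $w\in V$ has $y_iw\T\zb_i\ge0$ for all $i\in I$, then $w+s\bar v\in K$ for large $s$. This forces $w\T\zb_i=0$ for all $i\in I$, and so $w=0$. By compactness of the unit sphere of $V$, it follows that $M(w)\to\infty$ as $\norm{w}\to\infty$ in $V$.

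Moreover, $\min_VM=\Lambda$. Indeed, dropping the terms $i\notin I$ and projecting onto $V$ shows $\Lambda\ge\min_VM$. Evaluating the logistic regression loss at $w+s\bar v$ and letting $s\to\infty$ shows the reverse inequality.

Fix a closed ball in $V$, centered at $0$, such that $M>M(0)$ on and outside its boundary. By (\ref{eqn-Phi}), the functions $M_t(w)=\sum_{i\in I}p_i\psi(y_i\Phi(w\T\zb_i))$ converge to $M$ uniformly on this ball. For large $t$, the minimum of $M_t$ over the ball is thus attained at a relative interior point $w_t$, and $M_t(w_t)\to\Lambda$. The vector $\nabla M_t(w_t)$ lies in $V$ and is orthogonal to $V$, so it is zero.

Take $v=w_t+\sqrt t\,\bar v$. For $i\in I$ we have $a_i=w_t\T\zb_i$, so $\sum_{i\in I}e_i\zb_i=\nabla M_t(w_t)=0$. For $i\notin I$ we have $y_i\eta_i\ge\sqrt t/2$ once $t$ is large. Hence $L\to\Lambda<1$ and $\norm{\sum_ie_i\zb_i}\lesssim e^{-\sqrt t/2}$. Since $\Lambda=\min_VM>0$, (\ref{eqn-type-one}) gives the claim.
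\end{proof}

\begin{theorem}\label{thm-unpenalized}
Let $L$ be as in (\ref{eqn-loss}), with any depth $N\ge2$, any widths, any non-constant $\sigma\in C^2(\R)$ and any data. There are points $x_t$ such that, as $t\to\infty$,
\[
L(x_t)\to\Lambda,\qquad\nabla L(x_t)\to0,\qquad\norm{\nabla^2L(x_t)}\to\infty.
\]
Hence $L$ does not have a controlled Hessian, and it satisfies only the last condition in (\ref{eqn-ordering}).
\end{theorem}
\begin{proof}
For non-separable data, use the first part of Lemma \ref{lem-points}. For separable data, $\Lambda=0$, and the second part with $\tau=N-1/2$ gives $\norm{\nabla L(x_t)}\lesssim t^{-1/2}$ and $h(x_t)\gtrsim t^{N-3/2}$.
\end{proof}

\begin{remark}
If the network is linear or the data are separable, then $\Lambda=\inf L$. In these cases the Hessian is unbounded on $\{x:L(x)\le\inf L+\epsilon,\ \norm{\nabla L(x)}\le\epsilon\}$ for every $\epsilon>0$.
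\end{remark}

\begin{remark}
Theorem \ref{thm-unpenalized} also holds without biases, provided that $\sigma(0)=0\ne\sigma'(0)$ and some input is nonzero. To see this, take $c=0$ and replace $\zb$ by $z$ throughout, including in the definition of $\Lambda$. Zero inputs contribute a constant to the loss, so we may discard them and renormalize the $p_i$. The vector $g$ in the proof of Lemma \ref{lem-path} loses its last entry and becomes zero, so (\ref{eqn-path-gradient}) still holds. The rest is unchanged. This covers the network of \cite[Proposition 7]{pv}.
\end{remark}

\subsection{Networks With a Penalty}

From here on, $f$ is given by (\ref{eqn-penalized}) with $L$ as in (\ref{eqn-loss}), so both weights and biases are penalized. We call $\sigma$ \emph{admissible} if it is non-constant, $C^2$ and tame, and $\sigma'$ and $\sigma''$ are bounded. We say it has \emph{linear growth} if $\limsup_{|u|\to\infty}|\sigma(u)/u|>0$. The identity, softplus, GELU and SiLU are admissible with linear growth. The sigmoid, $\tanh$, $\arctan$ and $\operatorname{erf}$ are admissible and bounded.

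By the chain rule,
\begin{equation}\label{eqn-chain}
\nabla^2L=\sum_ip_i\big[\psi''(y_i\eta_i)\nabla\eta_i\nabla\eta_i\T+y_i\psi'(y_i\eta_i)\nabla^2\eta_i\big].
\end{equation}
Polynomial bounds on such terms are known, and the degree $2N-2$ appears in \cite{mk}; see also \cite{wang}. We prove the version that we need. Let $R=1+\norm{x}$ and $P_k=\prod_{j>k}(1+\norm{\theta_j})$.

\begin{lemma}\label{lem-derivatives}
If $\sigma'$ and $\sigma''$ are bounded, then $\norm{\nabla\eta_i}\lesssim R^{N-1}$ and $\norm{\nabla^2\eta_i}\lesssim R^{2N-3}$. If $\sigma$ is also bounded, then $\norm{\nabla_{\theta_k}\eta_i}\lesssim P_k$ for all $k$, and $\norm{\nabla^2\eta_i}\lesssim P_1^2/(1+\norm{\theta_N})$.
\end{lemma}
\begin{proof}
Let dots denote derivatives along a line in parameter space, traversed at unit speed. Then $\norm{\dot u_1}\lesssim1$ and $\ddot u_1=0$. With products of vectors taken entrywise,
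\begin{align*}
\dot u_{k+1}&=\dot W_{k+1}\sigma(u_k)+\dot b_{k+1}+W_{k+1}\big(\sigma'(u_k)\dot u_k\big),\\
\ddot u_{k+1}&=2\dot W_{k+1}\big(\sigma'(u_k)\dot u_k\big)+W_{k+1}\big(\sigma''(u_k)\dot u_k^2+\sigma'(u_k)\ddot u_k\big).
\end{align*}
Since $|\sigma(u)|\lesssim1+|u|$, induction gives $\norm{u_k}\lesssim R^k$, $\norm{\dot u_k}\lesssim R^{k-1}$ and $\norm{\ddot u_k}\lesssim R^{2k-3}$. For bounded $\sigma$, it gives $\norm{\dot u_k}\lesssim P_1/P_k$ and $\norm{\ddot u_k}\lesssim(P_1/P_k)^2/(1+\norm{\theta_k})$. Now take $k=N$. Finally, if $\sigma$ is bounded and only $\theta_k$ varies, then $\norm{\dot u_k}\lesssim1$, and each later layer $j$ multiplies this bound by $O(\norm{\theta_j})$.
\end{proof}

\begin{theorem}\label{thm-penalized}
Let $\sigma$ be admissible, $N\ge2$, $\lambda>0$ and $q\ge2$, and put
\[
\rho_*=\frac{\max\{2N-2,\,q-2\}}{q-1},
\]
which equals $2N-2$ for weight decay. For all widths and all data, $\nabla f$ is $\rho$-order Lipschitz continuous for every $\rho\ge\rho_*$. It is not $\rho$-order Lipschitz continuous for any $\rho<\rho_*$ if at least one of the following holds:
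\begin{enumerate}
\item[(a)] the data are not separable;
\item[(b)] $q\ge N$;
\item[(c)] $\sigma$ has linear growth and both labels occur;
\item[(d)] $\sigma$ is bounded, $\zb_1,\ldots,\zb_m$ are linearly dependent, and $d_{N-1}\ge2m$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (T1), $L$ is tame. By (\ref{eqn-chain}) and Lemma \ref{lem-derivatives}, $\norm{\nabla^2L}\lesssim R^{2N-2}$. So the first claim follows from Proposition \ref{prop-sufficient}. For the second, we verify the hypotheses of Lemma \ref{lem-test} with $\kappa=2N-2$.

\textbf{(a)} Use the first part of Lemma \ref{lem-points}.

\textbf{(b)} By (a), we may assume that the data are separable. Use the second part of Lemma \ref{lem-points} with $\tau=0$, noting that $t^{N-1}\le t^{q-1}$.

\textbf{(c)} By (T3), $\sigma(u)/u$ has limits at $\pm\infty$, and one of them is nonzero. So there is a sign $\epsilon$ with $|\sigma(\epsilon r)|\gtrsim r$ for all large $r$. Let $p_+$ and $p_-$ be the total probabilities of the two labels. Set $b_1(1)=\epsilon t$ and $b_N=\log(p_+/p_-)$. For $k=2,\ldots,N-1$ in turn, set $W_k(1,1)=\pm t$, with the sign that makes $\epsilon u_k(1)>0$. All other parameters are zero.

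The hidden layers do not depend on the input, and $|\sigma(u_{N-1}(1))|\gtrsim t^{N-1}$. Since $W_N=0$, the gradient of $L$ vanishes in the hidden layers. In the last layer it is a multiple of $p_+\psi'(b_N)-p_-\psi'(-b_N)=0$. Thus $\norm{x_t}\asymp t$, $\nabla L(x_t)=0$, and
\[
h(x_t)\ge\frac{\partial^2L}{\partial W_N(1,1)^2}=p_+p_-\,\sigma(u_{N-1}(1))^2\gtrsim t^{2N-2}.
\]

\textbf{(d)} By (a) and (b), we may assume that the data are separable and $N\ge3$. The inputs are then distinct, so we can fix $v$ for which the numbers $a_i=v\T\zb_i$ are distinct. Fix also $\omega\ne0$ with $\sum_i\omega_i\zb_i=0$.

We claim that the vectors $\big(\sigma(\alpha a_i+\beta),\,\alpha\sigma'(\alpha a_i+\beta)\big)_{i\le m}$, for $\alpha,\beta\in\R$, span $\R^{2m}$. Suppose that
\[
\sum_i\big[\mu_i\sigma(\alpha a_i+\beta)+\nu_i\alpha\sigma'(\alpha a_i+\beta)\big]=0\qquad\forall\alpha,\beta.
\]
By (T3) and the boundedness of $\sigma$, we have $\sigma'(u)\to0$ as $|u|\to\infty$. Setting $\beta=c-\alpha a_j$, dividing by $\alpha$ and letting $\alpha\to\infty$ gives $\nu_j\sigma'(c)=0$. So $\nu=0$. Differentiating the remaining identity in $\beta$, making the same substitution and letting $\alpha\to\infty$ gives $\mu_j\sigma'(c)=0$. This proves the claim.

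Choose pairs $(\alpha_j,\beta_j)$, $1\le j\le2m$, whose vectors form a basis. By (\ref{eqn-Phi}), $\xi_i=\Phi(a_i)\to a_i$. So for large $t$ the basis matrix remains invertible, with bounded inverse, when each $a_i$ is replaced by $\xi_i$. Hence there are $\gamma_1,\ldots,\gamma_{2m}=O(1)$ such that
\[
\Gamma(\xi_i)=0,\qquad\Gamma'(\xi_i)=\frac{y_i\omega_i}{p_i\Phi'(a_i)}\qquad(i\le m),
\]
where $\gamma_0=0$ and $\alpha_j=\beta_j=\gamma_j=0$ for $j>2m$. Let $x_t$ be the resulting point of type (II). It has $\eta_i=0$, $\Theta'(a_i)=ty_i\omega_i/p_i$, $\Theta''(a_i)=O(t)$ and $e_i=-t\omega_i/2$. The three hypotheses now follow.
\begin{enumerate}
\item All parameters are $O(t)$ and some $\alpha_j$ is nonzero, so $\norm{x_t}\asymp t$.
\item Since $\sum_ie_i\zb_i=0$, (\ref{eqn-path-gradient}) gives $\nabla_{\theta_k}L=O(1)$ for $k\le N-2$. For $k\geq N-1$, Lemma \ref{lem-derivatives} gives $\nabla_{\theta_k}L=O(t)$.
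\item By (\ref{eqn-block}), $\operatorname{tr}B=t^{2N-2}\sum_i\omega_i^2\norm{\zb_i}^2/(4p_i)+O(t^{2N-3})\gtrsim t^{2N-2}$.\qedhere
\end{enumerate}
\end{proof}

Case (c) includes the linear networks and the data of \cite[\S5.2]{pv}. After adding any amount of weight decay to that problem, the gradient is $\rho$-order Lipschitz continuous if and only if $\rho\ge2N-2$.

Convergence results often require $\rho=1$ \cite{zhang} or $\rho<2$ \cite{li}. We can say exactly which penalties provide these exponents.\footnote{For $q>N$ the gradient of the penalty dominates $\nabla L$, and Lemma \ref{lem-growth} is elementary. Penalties of high degree are used in this spirit in \cite{tusla}.}

\begin{corollary}\label{cor-degree}
Let $\sigma$ be admissible, and let the widths and data be arbitrary. Then $f$ is $(L_0,L_1)$-smooth if and only if $q\ge2N-1$. Also, $\nabla f$ is $\rho$-order Lipschitz continuous for some $\rho<2$ if and only if $q>N$.
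\end{corollary}
\begin{proof}
We have $\rho_*\le1$ exactly when $q\ge2N-1$, and $\rho_*<2$ exactly when $q>N$. By Theorem \ref{thm-penalized}, it only remains to treat separable data with $q<N$. There, Lemma \ref{lem-points} with $\tau=N-q$ and Lemma \ref{lem-test} with $\kappa=N+q-2$ exclude every $\rho<1+(N-1)/(q-1)$, and this bound exceeds $2$.
\end{proof}

\subsection{Bounded Activations and Independent Inputs}

Some hypothesis is needed for the optimality claim in Theorem \ref{thm-penalized}. When the inputs are affinely independent, their contributions to the gradient in the first layer cannot cancel. For bounded activations, this lowers the exponent by exactly one.

\begin{theorem}\label{thm-exception}
Let $\sigma$ be admissible and bounded, $q=2$, $N\ge3$ and $d_{N-1}\ge2$. Suppose $\zb_1,\ldots,\zb_m$ are linearly independent. Then $\nabla f$ is $\rho$-order Lipschitz continuous if and only if $\rho\ge2N-3$.
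\end{theorem}

\begin{proof}[Proof of sufficiency]
Let $G=1+\norm{\nabla f(x)}$, so that $R\lesssim G$ by Lemma \ref{lem-growth}. We have $\nabla_{\theta_1}L=\sum_i\delta_i\zb_i\T$, where $\delta_i=p_iy_i\psi'(y_i\eta_i)\,\partial\eta_i/\partial u_1$. By linear independence,
\[
\norm{\delta_i}\lesssim\norm{\nabla_{\theta_1}L}\le\norm{\nabla f}+\lambda\norm{x}\lesssim G.
\]
Since $\psi''\le|\psi'|$, Lemma \ref{lem-derivatives} gives
\[
p_i\psi''(y_i\eta_i)\norm{\nabla_{\theta_1}\eta_i}^2\lesssim\norm{\delta_i}\,\norm{\nabla_{\theta_1}\eta_i}\lesssim G^N.
\]
The same lemma gives $\norm{\nabla_{\theta_k}\eta_i}^2\lesssim G^{2N-4}$ for $k\ge2$, and $\norm{\nabla^2\eta_i}\lesssim G^{2N-3}$. As $N\le2N-3$, (\ref{eqn-chain}) yields $\norm{\nabla^2f}\lesssim G^{2N-3}$.
\end{proof}

\begin{proof}[Proof of necessity]
We use only that the data are separable, which follows from independence. Separability implies $\sum_ip_iy_i\zb_i\ne0$. This vector is the last column of the symmetric matrix $S=\sum_ip_iy_i\zb_i\zb_i\T$, so $S\ne0$. As $\sigma$ is bounded and non-constant, there is a $c'$ with $\sigma''(c')\ne0$. Let $x_t$ be the point of type (II) with $v=0$ and
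\[
\Gamma(\xi)=\pm\big[\sigma(c'+\xi)+\sigma(c'-\xi)-2\sigma(c')\big].
\]
Then $\norm{x_t}\asymp t$, $a_i=0$, $\Theta(0)=\Theta'(0)=0$ and $\Theta''(0)=\pm2t\sigma''(c')$. Every $e_i$ vanishes, so Lemmas \ref{lem-path} and \ref{lem-derivatives} give $\norm{\nabla L(x_t)}\lesssim t$. By (\ref{eqn-block}), $B=\mp\sigma''(c')\,t^{2N-3}S$. For one choice of sign, therefore, $h(x_t)\gtrsim t^{2N-3}$, and Lemma \ref{lem-test} applies.
\end{proof}

\begin{remark}\label{rem-classification}
Suppose $q=2$, both labels occur, $d_{N-1}\ge2m$, and $\sigma$ is admissible and either bounded or of linear growth. Theorems \ref{thm-penalized} and \ref{thm-exception} then determine the optimal exponent for every data set. It is $2N-3$ if $\sigma$ is bounded, $N\ge3$ and the $\zb_i$ are linearly independent. It is $2N-2$ otherwise.
\end{remark}

\subsection{A Sine Network}

The sine meets every requirement of admissibility except tameness. We now show that this omission changes the optimal exponent from linear to exponential in the depth.

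\begin{proposition}\label{prop-sine}
Let $\sigma=\sin$, $q=2$ and $N\ge4$, with any widths. Suppose $\sum_ip_iy_iz_i=0$ and $\sum_ip_iy_i\ne0$.\footnote{For example, take the equally likely inputs $-1,0,1$ with labels $1,-1,1$.} Then $\nabla f$ is $\rho$-order Lipschitz continuous if and only if $\rho\ge2^{N-1}$.
\end{proposition}

\begin{proof}[Proof of sufficiency]
Let $G=1+\norm{\nabla f(x)}$. By Lemma \ref{lem-derivatives},
\[
\lambda\norm{\theta_k}\le\norm{\nabla f}+\norm{\nabla_{\theta_k}L}\lesssim G+P_k.
\]
Thus $P_{N-1}\lesssim G$ and $P_{k-1}\lesssim P_k(G+P_k)$, so that $P_1\lesssim G^{2^{N-2}}$. By (\ref{eqn-chain}) and Lemma \ref{lem-derivatives}, $\norm{\nabla^2f}\lesssim P_1^2\lesssim G^{2^{N-1}}$.
\end{proof}

\begin{proof}[Proof of necessity]
We construct points at which the gradients of the loss and of the penalty cancel exactly in the first $N-2$ layers. Let $U_{N-2}=2\pi\lceil t^2\rceil$, and let $U_k=2\pi\lceil U_{k+1}^2/(8\pi)\rceil$ for $1\le k\le N-3$. Then $U_k/U_{k+1}^2\to1/4$ and $U_k\asymp t^{2^{N-1-k}}$. Put $r_0=0$ and $r_{N-2}=U_{N-2}$. On the box $r_k\in[U_k,U_k+\pi/6]$, $1\le k\le N-3$, define
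\[
F_k=\frac{\sin r_k\cos r_k}{(1+\sin^2r_k)^2}-\frac{r_k}{r_{k+1}^2(1+\sin^2r_{k-1})}.
\]
On the face $r_k=U_k$, we have $F_k<0$. On the opposite face, $F_k\ge4\sqrt3/25-1/4-o(1)>0$. By the Poincar\'e--Miranda theorem \cite{kulpa}, continuous functions with these signs on the opposite faces of a box have a common zero. Fix one, and let $\zeta_k=r_k/(1+\sin^2r_{k-1})\asymp U_k$ for $1\le k\le N-2$. Then
\begin{equation}\label{eqn-zeta}
\zeta_k=\zeta_{k+1}^2\sin r_k\cos r_k\qquad(1\le k\le N-3).
\end{equation}

Let $\mu=\frac12\sum_ip_iy_i$. Define $x_t$ by
\begin{gather*}
b_k(1)=\zeta_k\quad(1\le k\le N-2),\qquad W_k(1,1)=\zeta_k\sin r_{k-1}\quad(2\le k\le N-2),\\
W_{N-1}(1,1)=\frac{\lambda\zeta_{N-2}}{\mu t},\qquad W_N(1,1)=t,
\end{gather*}
with all other parameters zero. For every input, $u_k(1)=r_k$ for $k\le N-2$, while $u_{N-1}=0$ and $\eta=0$. Let $\delta_k=\partial L/\partial b_k(1)=-\mu\,\partial\eta/\partial b_k(1)$. Then $\delta_{N-2}=-\lambda\zeta_{N-2}$ and $\delta_k=W_{k+1}(1,1)\cos(r_k)\,\delta_{k+1}$. By (\ref{eqn-zeta}) and downward induction, $\delta_k=-\lambda b_k(1)$ for all $k\le N-2$. It follows that
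\[
\frac{\partial L}{\partial W_k(1,1)}=\delta_k\sin r_{k-1}=-\lambda W_k(1,1)\qquad(2\le k\le N-2).
\]
Each row of $\nabla_{W_1}L$ is a multiple of $\sum_ip_iy_iz_i\T=0$. The remaining derivatives of $L$ in these layers vanish, because the other neurons have zero output and zero outgoing weights. Hence $\nabla_{\theta_k}f=0$ for $k\le N-2$. The last two layers have norm $O(t)$, so Lemma \ref{lem-derivatives} gives $\norm{\nabla f(x_t)}\lesssim t$.

On the other hand, $P_1\lesssim t^2\prod_{k=2}^{N-2}U_k\lesssim t^{2^{N-2}}\asymp\zeta_1$. By (\ref{eqn-chain}) and Lemma \ref{lem-derivatives},
\[
\frac{\partial^2f(x_t)}{\partial b_1(1)^2}=\lambda+\frac14\Big(\frac{\lambda\zeta_1}{\mu}\Big)^2+O(P_1^2/t)\gtrsim t^{2^{N-1}}.
\]
So (\ref{eqn-hessian}) fails for every $\rho<2^{N-1}$.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

The failure that Patel and Varner found for deep linear networks occurs for every smooth feed forward binary classifier with a hidden layer and for every data set. Allowing the Hessian bound to grow faster, or to depend on the loss, does not repair it. Weight decay does repair it for the standard smooth activations, but the exponent must grow with the depth. An analysis intended for these networks should therefore allow $\rho=2N-2$ under weight decay, or use a penalty of degree at least $2N-1$ if it needs $\rho=1$.

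Two matters remain open. First, Lemma \ref{lem-growth} gives no estimate of the radius beyond which the gradient is large, so our constant $C_0$ is not explicit. Second, we have not determined the optimal exponent for all separable data when $q<N$. For example, with weight decay, a bounded activation, separable and affinely dependent inputs, and $2\le d_{N-1}<2m$, our proofs show only that it lies in $[2N-3,2N-2]$.

\end{document}
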